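\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Far Is Federated Averaging from Perfect Fitting?\\ Exact Bounds from Client-Side Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated averaging (FedAvg) trains one model on data that stay with the clients, and its final loss rises when those data are heterogeneous. Lei et al.\ attribute this to the spread $\cH$ of the clients' optima, but their main theorem describes a single round and does not bound the final loss. We determine the exact worst-case final loss of deterministic FedAvg on $L$-smooth convex clients, for every number $K$ of local steps and every local step size up to $1/L$. At step size $1/L$ the results are:
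1) the limit is suboptimal by at most $(1-1/K)^2L\cH/2$; and
2) its loss, measured above the clients' own minima, is at most $K^2/(2K-1)$ times that of the best shared model.
Neither constant can be lowered. Earlier exact results for finitely many local steps concern quadratic clients, and we show that these are not the worst case. We also give convergence rates and the sharp radius of the oscillatory region for arbitrary contracting local optimizers, and we disprove a conjecture of Charles and Kone\v{c}n\'y.
\end{abstract}

\section{Introduction}

In federated optimization \cite{mcmahan}, clients with losses $f_i$ and weights $\rho_i>0$, $\sum_i\rho_i=1$, jointly solve
\begin{equation}
\min_{x\in\R^d}F(x),\qquad F(x)=\sum_{i\in\mathcal S}\rho_if_i(x).
\end{equation}
Each client takes several steps on its own loss between communications. If the clients have different optima, accuracy is lost in two ways. No single model fits every client, and the algorithm need not find the best single model.

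Lei et al.\ \cite{lei} study this loss through the spread $\cH$ of the clients' optima. They bound $F$ from below. Their main theorem (Theorem 4.1) then writes the one-round change in squared distance to the center of the optima as a quadratic form. The sign of that form is left undetermined, and an oscillatory region is inferred from it heuristically.

Other work bounds the final error in two settings. For general convex clients, its order is known when the local step size is $O(1/(KL))$ \cite{khaled,koloskova,glasgow,patel24}, and larger steps have been analyzed under further similarity assumptions \cite{patel26}. For strongly convex quadratic clients, Wang \cite{wang26} recently found the exact worst-case displacement of the limit in terms of gradient heterogeneity. Beyond quadratics, that result covers proximal updates but not finitely many gradient steps.

This paper gives what are, to our knowledge, the first exact worst-case bounds on the limit of FedAvg over all smooth convex clients. They need no Hessian similarity, no strong convexity, and no relation between $K$ and the step size. Appendix~\ref{app:related} compares them with earlier work.

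\subsection{Theoretical conclusions}

\begin{itemize}
\item \textbf{Exact Final Loss (Theorem~\ref{thm:main})}: We bound the loss at the limit in three ways. Each constant has a closed form and is optimal for every $K\ge2$ and every local step size in $(0,1/L]$. This is the main result.
\item \textbf{Distance to the Global Optimum (Corollary~\ref{cor:dist})}: For $\mu$-strongly convex clients, the worst-case distance grows like $\sqrt{L\cH/\mu}$. It is therefore not bounded in terms of the clients' optima alone, contrary to a conjecture in \cite{charles}.
\item \textbf{Radius of the Oscillatory Region (Theorem~\ref{thm:region})}: Under the descent condition of \cite{lei} with factor $\sigma<1$, and without convexity, the sharp radius is $\sigma\sqrt{\cH/(1-\sigma^2)}$.
\item \textbf{Descent and Convergence (Theorems~\ref{thm:traj} and~\ref{thm:partial})}: For convex clients, the one-round decrease studied in \cite{lei} has an explicit lower bound. The loss comes within $O(1/T)$ of our bounds in terms of $\cH$ after $T$ rounds. One of these bounds extends to sampled clients.
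\end{itemize}

\subsection{Research Setting}

\begin{algorithm}[ht]
\caption{Federated averaging with server step size $\eta\in(0,1]$}
\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,\dots$}
\STATE Each client $i$ starts at $x_{i,0}^t=x_t$ and takes $K$ local steps, ending at $x_{i,K}^t$.
\STATE $x_{t+1}=x_t-\eta\sum_i\rho_i\,(x_t-x_{i,K}^t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We study Algorithm~\ref{alg}, with all clients participating unless stated otherwise. Following \cite{lei}, we distinguish three families of methods. In local (LA) methods, clients run an optimizer and the server averages. Drift correction (DC) methods shift the local gradients \cite{scaffold}. Server adaptive (SA) methods replace line 3 by a momentum or adaptive update \cite{reddi}. Our theorems concern the first family, and Section~\ref{sec:dcsa} draws consequences for the other two.

\section{Basic Assumptions on Client-Side Optima}

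\begin{assumption}[Client optima]\label{as:opt}
Each $f_i$ has a minimizer $x_i^*$. If there are several, any one is fixed.
\end{assumption}

Define the center, the spread and the \emph{misfit} by
\[
\bar x=\sum_i\rho_ix_i^*,\qquad
\cH=\sum_i\rho_i\|x_i^*-\bar x\|^2,\qquad
\cE(x)=\sum_i\rho_i\big(f_i(x)-f_i(x_i^*)\big).
\]
Perfect fitting means $\cE(x)=0$. Put $F^*=\inf F$ and $\cE^*=\inf\cE$, so that $F(x)-F^*=\cE(x)-\cE^*$. We will often use the identity
\begin{equation}\label{eq:var}
\sum_i\rho_i\|x-x_i^*\|^2=\|x-\bar x\|^2+\cH .
\end{equation}

We use two models of local training. The first is the descent condition of \cite{lei}.

\begin{assumption}[Local descent]\label{as:desc}
In each round, $\|x_{i,K}^t-x_i^*\|\le\sigma_i^t\|x_t-x_i^*\|$ with $0\le\sigma_i^t\le1$.
\end{assumption}

This condition does not involve the values of the losses, so it cannot bound them. For that we use a standard special case.

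\begin{assumption}[Gradient steps on smooth convex losses]\label{as:gd}
Each $f_i$ is convex with $L$-Lipschitz gradient. Clients take $K\ge2$ steps $x_{i,k+1}=x_{i,k}-\eta_l\nabla f_i(x_{i,k})$, where $0<\eta_l\le1/L$.
\end{assumption}

The omitted case $K=1$ is gradient descent on $F$. For local runs started at $x$, define the pseudo-gradients
\[
G_i(x)=\frac1K\sum_{k=0}^{K-1}\nabla f_i(x_{i,k}),\qquad G=\sum_i\rho_iG_i .
\]
Then $x_{t+1}=x_t-\eta\eta_lK\,G(x_t)$, and the \emph{fixed points} of FedAvg are the zeros of $G$. With the convention $0^0=1$, set
\begin{gather*}
\alpha=\eta_lL,\qquad \beta=1-\alpha,\qquad \tau=\alpha K,\\
a=\frac1K\sum_{k=0}^{K-1}\beta^k,\qquad \chi=\frac{\beta^{K-1}}K,\qquad c=\tau a=1-\beta^K .
\end{gather*}
Note that $0\le\chi<a<1$ and $0<c\le1$. Bernoulli's inequality gives $1-a\le\alpha(K-1)/2$.

\section{Exact Bounds from Local Optima Heterogeneity}

With $p=(a+\chi)/2$ and $q=(a-\chi)/2$, define
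\begin{equation}\label{eq:const}
\Theta=\frac{(1-a)^2}{1-\chi^2},\qquad
\Lambda=\Big(\sqrt{p(1-q)}+\sqrt{q(1-p)}\Big)^{-2}.
\end{equation}
Both depend only on $K$ and $\eta_lL$. At $\eta_l=1/L$ we have $a=1/K$ and $\chi=0$, so
\[
\Theta=\Big(1-\frac1K\Big)^2,\qquad \Lambda=\frac{K^2}{2K-1}.
\]

\begin{theorem}[Exact final loss of FedAvg]\label{thm:main}
Under Assumptions~\ref{as:opt} and~\ref{as:gd}, every fixed point $x_\infty$ satisfies
\begin{align}
\cE(x_\infty)&\le\frac{L\cH}2,\label{eq:m1}\\
F(x_\infty)-F^*&\le\Theta\,\frac{L\cH}2,\label{eq:m2}\\
\cE(x_\infty)&\le\Lambda\,\cE^*.\label{eq:m3}
\end{align}
Each bound is optimal for every $K\ge2$ and $\eta_l\in(0,1/L]$. If its right side is multiplied by any constant below $1$, it fails on an instance with at most three equally weighted clients in $\R^2$. On that instance, FedAvg converges to the violating point from every start.
\end{theorem}

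Theorem~\ref{thm:traj} shows that FedAvg converges to a fixed point whenever the set of minimizers of $F$ is nonempty and bounded.

\textbf{Proof idea.} The usual analysis bounds $\|G_i(x)-\nabla f_i(x)\|$, which is informative only when $\eta_lLK$ is small. We show instead that $G_i(x)$ is an approximate subgradient at $x$ for every $K$:
\[
f_i(u)\ge f_i(x)+\ip{G_i(x)}{u-x}-(1-\Lambda^{-1})\big(f_i(x)-f_i(x_i^*)\big)\qquad\text{for all }u.
\]
At a fixed point the linear terms cancel across clients, which gives \eqref{eq:m3}. This inequality and two companions follow from Lemma~\ref{lem:huber}. That lemma compares an arbitrary local run, in any dimension, with a run on a scalar Huber loss that takes just one step in its linear region. The same Huber run gives the matching examples. The full proof is in Appendix~\ref{app:proofs}.

\subsection{Analysis of the Results}

\textbf{The spread determines the misfit.} If the clients are $\mu$-strongly convex, \eqref{eq:var} gives $\cE(x)\ge\frac\mu2(\cH+\|x-\bar x\|^2)$. This is the lower-bound argument of \cite{lei} without its final triangle inequality. Hence
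\[
\frac{\mu\cH}2\le\cE^*\le\cE(x_\infty)\le\frac{L\cH}2
\]
for any number of local steps.

\textbf{Quadratics are not the worst case.} For quadratic clients, the factor in \eqref{eq:m3} can be replaced by $(1+a)^2/(4a)$, which is strictly below $\Lambda$ (Appendix~\ref{app:quad}). At $\eta_l=1/L$ this is about $K/4$ for large $K$, while $\Lambda$ is about $K/2$. So Theorem~\ref{thm:main} cannot be obtained by reducing to quadratics.

\begin{corollary}[Distance to the global optimum]\label{cor:dist}
In the setting of Theorem~\ref{thm:main}, let each $f_i$ be $\mu$-strongly convex and let $x^*$ minimize $F$. Then
\[
\|x_\infty-x^*\|\le\sqrt{\Theta L\cH/\mu}\le\tfrac2{\sqrt3}(1-a)\sqrt{L\cH/\mu}.
\]
Conversely, for fixed $K$ and $\alpha$, there are pairs of quadratic clients in $\R^2$ with $\|x_i^*\|=1$, $\cH=1$ and
\[
\|x_\infty-x^*\|=\Big(\frac{1-a}{2(1+a)}+o(1)\Big)\sqrt{L/\mu}\qquad\text{as }\mu/L\to0 .
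\]
\end{corollary}

For quadratic clients with $\|x_i^*\|\le C$, Charles and Kone\v{c}n\'y \cite[Section 4.3]{charles} state a bound on $\|x_\infty-x^*\|$ of $8C$ times a factor below one. They conjecture that $8$ can be replaced by $2$ in every dimension, as it can in dimension one. Corollary~\ref{cor:dist} shows that no absolute constant works in dimension two. The conjecture is thus false, as is the stated bound for $d\ge2$.

\section{Trajectory Theorems under Heterogeneous Optima}

Theorem~\ref{thm:region} treats arbitrary local optimizers. Theorem~\ref{thm:traj} treats gradient steps on convex losses, and is followed by the roles of the local steps, the weights and the participation rate. DC and SA methods come last.

\subsection{Theorem of LA Methods: the Oscillatory Region}

\begin{theorem}[Sharp radius]\label{thm:region}
Let Assumptions~\ref{as:opt} and~\ref{as:desc} hold with $\eta=1$ and $\sum_i\rho_i(\sigma_i^t)^2\le\sigma^2<1$ for all $t$. Put $R^2=\sigma^2\cH/(1-\sigma^2)$. Then
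\[
\|x_t-\bar x\|^2\le R^2+\sigma^{2t}\big(\|x_0-\bar x\|^2-R^2\big).
\]
For all $\sigma\in(0,1)$ and $\cH>0$, two clients in $\R^2$ can give equality in every round, with $x_t$ approaching a cycle of period two on the circle of radius $R$.
\end{theorem}

\begin{proof}
We have $x_{t+1}-\bar x=\sum_i\rho_i(x_{i,K}^t-x_i^*)$. By Cauchy--Schwarz and \eqref{eq:var},
\[
\|x_{t+1}-\bar x\|^2\le\Big(\sum_i\rho_i\sigma_i^t\|x_t-x_i^*\|\Big)^2\le\sigma^2\big(\|x_t-\bar x\|^2+\cH\big).
\]
Subtract $R^2=\sigma^2(R^2+\cH)$ and iterate.

For equality, take equal weights, $x_\pm^*=(0,\pm\sqrt\cH)$, and $x_0\ne0$ on the first axis. Let the clients return $x_\pm^*-\sigma\|x_t-x_\pm^*\|\,x_t/\|x_t\|$. Then $x_{t+1}=-\sigma\sqrt{\|x_t\|^2+\cH}\;x_t/\|x_t\|$ for all $t$.
\end{proof}

The radius proposed in \cite{lei} is half the mean distance between distinct clients' optima, which is $\sqrt\cH$ in this example. When $\sigma^2>1/2$, the cycle lies outside that ball, and $R/\sqrt\cH\to\infty$ as $\sigma\to1$.

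\subsection{Theorem of FedAvg: Trajectory and Role of the Parameters}

\begin{theorem}[Descent and convergence]\label{thm:traj}
Let Assumptions~\ref{as:opt} and~\ref{as:gd} hold.
\begin{enumerate}
\item[(a)] In every round,
\begin{equation}\label{eq:round}
\|x_{t+1}-\bar x\|^2\le\|x_t-\bar x\|^2-\eta c\Big(\frac2L\cE(x_t)-\cH\Big).
\end{equation}
Consequently,
\[
\frac1T\sum_{t<T}\cE(x_t)\le\frac{L\cH}2+\frac{L\|x_0-\bar x\|^2}{2\eta cT}.
\]
\item[(b)] Suppose the set of minimizers of $F$ is nonempty and bounded, and let $x^*$ belong to it. Then $x_t$ converges to a fixed point $x_\infty$, and
\[
\frac1T\sum_{t<T}F(x_t)-F^*\le\Theta\,\frac{L\cH}2+\frac{LD^2}{\eta cT},
\]
where $D$ is the largest distance from $x_0$ to $x^*$, $\bar x$ and $x_\infty$. For $\eta\le2/3$, the point $x_\infty$ may be omitted from the definition of $D$.
\end{enumerate}
\end{theorem}

\subsubsection{Trajectory Analysis}
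Inequality \eqref{eq:round} concerns a single round. It therefore holds for any participating set and any weights, with $\bar x$, $\cH$ and $\cE$ computed from them. For $\eta=1$, it bounds below the decrease that \cite[Theorem 4.1]{lei} expresses as a quadratic form.\footnote{That identity is printed with a factor $|\mathcal S_t|^{-2}$, which should be absent because the weights already sum to one. We do not use the identity.} The model moves closer to the center whenever its misfit exceeds $L\cH/2$. No smaller threshold works, because \eqref{eq:m1} is attained at a fixed point.

Part (b) rules out persistent oscillation in this setting, even at a constant learning rate.

\subsubsection{The Role of Local Steps}
Since $\chi\le1/2$ and $\chi<a$, we have
\[
(1-a)^2\le\Theta\le\min\big\{1,\ \eta_l^2L^2(K-1)^2/3\big\}.
\]
The worst-case cost of local training is of order $(\eta_lLK)^2L\cH$ while $\eta_lLK$ is small. As $\eta_lLK\to\infty$, it tends to $L\cH/2$. In that limit, nearly all of the misfit allowed by \eqref{eq:m1} can be caused by the algorithm.

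\subsubsection{The Role of Weights}
Suppose client $i$ uses its own $K_i\ge2$ and $\eta_l^i\le1/L$. Fixed points then satisfy $\sum_i\rho_i\eta_l^iK_iG_i=0$, which is the reweighting identified in \cite{fednova}. Inequality \eqref{eq:c3} below applies to each client separately. Hence \eqref{eq:m3} holds, with factor $\max_i\Lambda_i$, for the misfit with weights proportional to $\rho_i\eta_l^iK_i$.

\subsubsection{The Role of Participation}
\begin{theorem}[Sampled clients]\label{thm:partial}
Let Assumptions~\ref{as:opt} and~\ref{as:gd} hold. In each round, draw $m>\eta c$ clients independently from the distribution $\rho$ and average their updates equally. Then
\[
\frac1T\sum_{t<T}\mathbb E\,\cE(x_t)\le\frac m{m-\eta c}\cdot\frac{L\cH}2+\frac{L\|x_0-\bar x\|^2}{2\eta cT}.
\]
\end{theorem}
Two clients per round thus keep the long-run mean misfit at most $L\cH$, for every $K$.

\subsection{Consequences for DC and SA Methods}\label{sec:dcsa}

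\textbf{Drift correction.} Suppose client $i$ uses $\nabla f_i-h_i$, where the $h_i$ are fixed and $\sum_i\rho_ih_i=0$. This is FedAvg on the losses $f_i-\ip{h_i}{\cdot}$, whose average is still $F$. If these losses have minimizers with spread $\cH_h$, then \eqref{eq:m2} gives $F(x_\infty)-F^*\le\Theta L\cH_h/2$. The ideal correction $h_i=\nabla f_i(x^*)$ allows $\cH_h=0$.

\textbf{Server adaptivity.} Consider any server rule whose iterates are bounded and satisfy $G(x_t)\to0$. Its cluster points are zeros of $G$, so they obey Theorem~\ref{thm:main}. In our worst-case examples $G$ has only one zero. No such rule can therefore improve the three constants.

\textbf{Scope.} Only Theorem~\ref{thm:region} covers nonconvex losses. The loss bounds assume exact local gradients and $\eta_l\le1/L$. We do not claim that the $1/T$ terms or the factor in Theorem~\ref{thm:partial} are optimal.

\appendix

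\section{Related Work: the Limit of Local Training}\label{app:related}

Write $\zeta_*^2=\sum_i\rho_i\|\nabla f_i(x^*)\|^2$. Table~\ref{tab} lists the closest results, specialized to exact gradients.

\begin{table}[ht]
\centering\small
\caption{Bounds on the long-run error of FedAvg with $K$ local gradient steps.}
\label{tab}
\begin{tabular}{llll}
\toprule
Work & Clients & Local step size & Result\\
\midrule
\cite{khaled,koloskova} & convex & $O(1/(KL))$ & loss gap $O(\eta_l^2K^2L\zeta_*^2)$\\
\cite{mangold} & strongly convex & $\le\min\{1/L,1/(\mu K)\}$ & distance $\le\eta_l(K-1)L\zeta_*/\mu$\\
\cite{wang26} & strongly convex quadratic & $\le1/L$ & exact distance in terms of $\zeta_*$\\
This paper & convex & $\le1/L$ & exact loss in terms of $\cH$ or $\cE^*$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Convergence Rates}
Since $\zeta_*^2\le2L\cE^*\le L^2\cH$, the first row already gives the order of \eqref{eq:m2} when $\eta_lLK$ is small. Our contribution is the exact constant, over the whole range of $\eta_lLK$. Lower bounds on rates appear in \cite{glasgow,patel24}, and \cite{patel26} improves the rates under Hessian similarity. Clients with a common minimizer are treated in \cite{qin}. The quantity $\cE^*$ is the heterogeneity measure of Li et al.\ \cite{li}.

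\subsection{Fixed Points}
The fixed-point view of local training is developed in \cite{malinovsky,pathak}, and for general contracting optimizers in \cite{localadapt}. Our proof that the iterates converge is the standard one from this theory. Quadratic fixed points are studied in \cite{charles,patel24,wang26}. The exact result of \cite{wang26} uses different measures of error and heterogeneity from ours, so neither theorem contains the other.

\subsection{Worst-Case Analysis}
Combining smooth convex interpolation inequalities to obtain exact constants is the method of performance estimation \cite{drori,taylor}. There, Huber losses are known to be extremal for gradient descent. Averaging gradients into an approximate subgradient is classical in bundle methods \cite{hul}, and Lemma~\ref{lem:S} is a smooth version of that idea. The new ingredient is Lemma~\ref{lem:huber}.

\section{Proofs}\label{app:proofs}

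Replace $f_i$ by $(f_i-f_i(x_i^*))/L$ and $\eta_l$ by $\alpha$. This leaves all iterates unchanged. So we may assume that $L=1$, $\min f_i=0$ and $F=\cE$. A round is then $x^+=x-\eta\tau G(x)$.

We use one standard fact \cite[Theorem 2.1.5]{nesterov}. A convex $f$ with $1$-Lipschitz gradient satisfies, for all $u$ and $y$,
\begin{equation}\label{eq:interp}
f(u)\ge f(y)+\ip{\nabla f(y)}{u-y}+\tfrac12\|\nabla f(u)-\nabla f(y)\|^2 .
\end{equation}

\subsection{Inequalities for One Client}

Fix a client, write $f=f_i$, and let $\delta=x-x_i^*$. Its local run is $y_0=x$, $y_{k+1}=y_k-\alpha g_k$, where $g_k=\nabla f(y_k)$. Sums over $k$ run from $0$ to $K-1$ unless indicated. Define
\[
\bar g=\frac1K\sum_kg_k,\qquad r_k=f(y_k)-\frac12\|g_k\|^2,\qquad
S=\frac1K\sum_k\Big(r_k+\frac{1+\beta}2\|g_k\|^2\Big)+\frac\tau2\|\bar g\|^2 .
\]
Applying \eqref{eq:interp} with $u=y_k$ and $y=x_i^*$ shows that $r_k\ge0$.

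\begin{lemma}\label{lem:S}
We have $S\le\ip{\bar g}\delta$. For every $u$, we also have $S-\frac12\|\bar g\|^2\le f(u)+\ip{\bar g}{x-u}$.
\end{lemma}

\begin{proof}
Since $x-y_k=\alpha\sum_{j<k}g_j$,
\[
\frac1K\sum_k\ip{g_k}{x-y_k}=\frac\tau2\|\bar g\|^2-\frac\alpha{2K}\sum_k\|g_k\|^2 .
\]
Averaging \eqref{eq:interp} over $y=y_0,\dots,y_{K-1}$ therefore gives
\[
f(u)+\ip{\bar g}{x-u}\ge S-\ip{\nabla f(u)}{\bar g}+\tfrac12\|\nabla f(u)\|^2 .
\]
Taking $u=x_i^*$ proves the first claim. Completing the square proves the second.
\end{proof}

Put $b=a-\chi=(1-\beta^{K-1})/\tau$. For $s\ge0$, define
\begin{equation}\label{eq:ref}
\hat g_0=1,\qquad \hat g_k=\beta^{k-1}(\beta+s)\ \ (k\ge1),\qquad
\hat G(s)=\frac1K\sum_k\hat g_k=a+bs .
\end{equation}
Let $\psi$ be the Huber loss: $\psi(y)=y^2/2$ for $|y|\le1$, and $\psi(y)=|y|-1/2$ otherwise. For $s\le\alpha$, the $\hat g_k$ are the gradients along the run on $\psi$ started at $1+s$.

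\begin{lemma}[Comparison with a Huber run]\label{lem:huber}
Let $1\le\nu\le1/a$, and suppose that $\gamma$ satisfies
\begin{equation}\label{eq:hyp}
2(1+s)\hat G(s)-\nu\,\hat G(s)^2\ge\gamma\,(1+2s)\qquad\text{for all }s\ge0 .
\end{equation}
Then every local run satisfies $S-\frac\nu2\|\bar g\|^2\ge\gamma f(x)$.
\end{lemma}

\begin{proof}
If $g_0=0$, both sides vanish. Otherwise, replace $f$ by $f(\|g_0\|\,\cdot)/\|g_0\|^2$ and $x$ by $x/\|g_0\|$. Both sides scale equally, so we may assume $\|g_0\|=1$. Put $\omega=\tau-\nu$. We must show that
\[
J:=\sum_kr_k+\frac{1+\beta}2\sum_k\|g_k\|^2+\frac{\omega K}2\|\bar g\|^2\ \ge\ K\gamma f(x).
\]
The range of $\nu$ gives
\begin{equation}\label{eq:omega}
\omega a=-\beta^K+\epsilon,\qquad\text{where }\epsilon=1-\nu a\in[0,1-a].
\end{equation}
Setting $s=0$ in \eqref{eq:hyp} gives $\gamma\le\gamma_0:=2a-\nu a^2$. Also $\gamma_0\le1$.

\emph{Step 1: decompose $f(x)$ into nonnegative parts.}
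With $z_k=y_k-g_k$, inequality \eqref{eq:interp} for $u=y_j$ and $y=y_k$ becomes
\begin{equation}\label{eq:r}
r_k-r_j\le\ip{g_k}{z_k-z_j}.
\end{equation}
For $1\le j<K$, let $s_j=r_{j-1}-r_j$ and $d_j=z_{j-1}-z_j=g_j-\beta g_{j-1}$. Using \eqref{eq:r} in both directions,
\[
\ip{g_{j-1}}{d_j}\ge s_j\ge\ip{g_j}{d_j}=\beta\ip{g_{j-1}}{d_j}+\|d_j\|^2\ge\beta s_j .
\]
As $\beta<1$, this shows $s_j\ge0$. Put $s_K=r_{K-1}\ge0$. Then
\[
f(x)=\frac12+\sum_{j=1}^Ks_j,\qquad \sum_kr_k=\sum_{j=1}^Kj\,s_j .
\]

\emph{Step 2: match the first part with a Huber run.}
Use \eqref{eq:ref} with $s=s_1$, and set
\[
\hat J=s+\frac{1+\beta}2\sum_k\hat g_k^2+\frac{\omega K}2\hat G^2 .
\]
Summing geometric series gives
\[
\tau\hat G=1+s-\hat g_K,\qquad \alpha(1+\beta)\sum_k\hat g_k^2=(1+s)^2-2\alpha s-\hat g_K^2 .
\]
Hence $2\alpha\hat J=(1+s)^2-\hat g_K^2+\tau^2\hat G^2-\nu\tau\hat G^2=\tau\big(2(1+s)\hat G-\nu\hat G^2\big)$. By \eqref{eq:hyp}, $\hat J\ge K\gamma(\frac12+s_1)$. It now suffices to prove
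\begin{equation}\label{eq:goal}
J-\hat J\ge K\gamma_0\sum_{j=2}^Ks_j .
\end{equation}

\emph{Step 3: bound $J-\hat J$ below by a linear function of the remaining parts.}
We have $\|g_1\|\ge\ip{g_0}{g_1}=\beta+\ip{g_0}{d_1}\ge\hat g_1$. For $2\le j<K$,
\[
\|g_j\|^2=\|\beta g_{j-1}+d_j\|^2\ge\beta^2\|g_{j-1}\|^2+2\beta s_j .
\]
So the numbers $e_k=\|g_k\|^2-\hat g_k^2$ satisfy $e_0=0$ and, by induction,
\begin{equation}\label{eq:e}
e_k\ge2\sum_{j=2}^k\beta^{2(k-j)+1}s_j\ge0\qquad(1\le k<K).
\end{equation}
By definition,
\begin{equation}\label{eq:diff}
J-\hat J=\sum_{j=2}^Kj\,s_j+\frac{1+\beta}2\sum_ke_k+\frac{\omega K}2\big(\|\bar g\|^2-\hat G^2\big).
\end{equation}
We claim that $J-\hat J\ge\sum_{j=2}^KM(j)s_j$, where
\[
M(j)=j+\frac{\beta(1-\beta^{2(K-j)})}\alpha+\frac{\omega a(1-\beta^{K-j})}\alpha\times
\begin{cases}1,&\omega\ge0,\\ \beta^{1-j},&\omega<0.\end{cases}
\]

Suppose first that $\omega\ge0$. Unrolling $y_{k+1}=\beta y_k+\alpha z_k$ and using $y_0-y_K=\tau\bar g$ gives
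\[
K\bar g=\sum_k\beta^{K-1-k}(g_0+z_0-z_k).
\]
By \eqref{eq:r}, $\ip{g_0}{z_0-z_k}\ge s_1+\dots+s_k$. Therefore
\[
\|\bar g\|\ge\ip{g_0}{\bar g}\ge\hat G+\frac1\tau\sum_{j=2}^K(1-\beta^{K-j})s_j .
\]
Since $\hat G\ge a$, squaring yields $\|\bar g\|^2-\hat G^2\ge\frac{2a}\tau\sum_{j=2}^K(1-\beta^{K-j})s_j$. Inserting this and \eqref{eq:e} into \eqref{eq:diff} proves the claim.

Suppose next that $\omega<0$. Then $\beta>0$ by \eqref{eq:omega}. For $k\ge1$ we have $\hat G/\hat g_k\le a\beta^{-k}$, because $\beta b\le a$. The triangle and Cauchy--Schwarz inequalities give
\[
\|\bar g\|^2\le\frac{\hat G}K\sum_k\frac{\|g_k\|^2}{\hat g_k}\le\hat G^2+\frac aK\sum_k\beta^{-k}e_k .
\]
Thus
\[
J-\hat J\ge\sum_{j=2}^Kj\,s_j+\frac12\sum_k\big(1+\beta+\omega a\beta^{-k}\big)e_k .
\]
Each coefficient of $e_k$ is positive, since $\omega a\ge-\beta^K$. Inserting \eqref{eq:e} and summing over $k$ proves the claim.

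\emph{Step 4: show that $M(j)\ge K\gamma_0$ for $2\le j\le K$.}
The sequence $M$ is concave. For $\omega\ge0$, this holds because $\beta^{K-j}$ and $\beta^{2(K-j)}$ are convex sequences in $j$. For $\omega<0$, we have
\[
\alpha M(j)=\alpha j+\beta+\omega a\,\beta^{1-j}-\epsilon\,\beta^{K+1-2j},
\]
and both exponential terms have nonpositive coefficients. So we need only check the endpoints. At one end, $M(K)=K\ge K\gamma_0$.

For $j=2$, put $B=\beta^{K-2}$, so that $c=1-\beta^2B$. Then
\[
\alpha K\gamma_0=2c-c^2+\omega ac=1-\beta^4B^2+\omega a(1-\beta^2B).
\]
For $\omega\ge0$, this and \eqref{eq:omega} give
\[
M(2)-K\gamma_0=1-\beta(1+\beta+\beta^2)B^2-\omega a(1+\beta)B=1-\beta B^2-\epsilon(1+\beta)B .
\]
For $\omega<0$, there is one further term, $\omega a(1-B)/\beta$, which is at least $-\beta B(1-B)$. In both cases,
\[
M(2)-K\gamma_0\ge1-\beta^{K-1}-(1-a)(\beta^{K-2}+\beta^{K-1}).
\]
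The AM--GM inequality gives $1-a\le1-\beta^{(K-1)/2}$. Also $\beta^{K-2}+\beta^{K-1}\le1+\beta^{(K-1)/2}$. The product of these two bounds is $1-\beta^{K-1}$, so $M(2)\ge K\gamma_0$. This proves \eqref{eq:goal}.
\end{proof}

We apply the lemma with three values of $\nu$. One of them uses the constants
\[
\kappa=\frac{1-\chi^2}{a-\chi^2},\qquad
\lambda=\Theta\kappa=\frac{(1-a)^2}{a-\chi^2},\qquad
v=\frac{(1-a)\chi}{1-\chi^2},\qquad
\nu_*=\frac{1+\lambda\kappa}{1+\lambda}.
\]
From $0\le\chi<a<1$ we get $\kappa\ge1$ and $(1-a)^2/a\le\lambda\le(1-a)/a$. Moreover, $\kappa v=(1-a)\chi/(a-\chi^2)\in[0,1]$, because $\chi(1+\chi)\le a(1+\chi)$.

A direct calculation gives $\lambda(a\kappa-1)=(1-a)\kappa^2v^2$. Hence
\[
0\le1-a\nu_*=\frac{(1-a)(1-\kappa^2v^2)}{1+\lambda}\le\frac{a(1-a)}{1-a(1-a)}.
\]
In particular,
\begin{equation}\label{eq:nu}
1\le\nu_*\le1/a,\qquad 1+\lambda\le1/a,\qquad 1-a\nu_*\le\min\{a,\tfrac13\}.
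\end{equation}

\begin{lemma}\label{lem:three}
For every $u\in\R^d$,
\begin{align}
2f(x)&\le\|\delta\|^2-\|\delta-\bar g/a\|^2,\label{eq:c1}\\
f(x)&\le f(u)+\ip{\bar g}{x-u}+\tfrac\Theta2\big(\|\delta\|^2-\|\delta-\kappa\bar g\|^2\big),\label{eq:c2}\\
f(x)/\Lambda&\le f(u)+\ip{\bar g}{x-u}.\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
\emph{Inequality \eqref{eq:c1}.} Take $\nu=1/a$ and $\gamma=a$. The left side of \eqref{eq:hyp} exceeds the right by $bs^2(2-b/a)\ge0$. Lemmas~\ref{lem:huber} and~\ref{lem:S} give $af(x)\le\ip{\bar g}\delta-\|\bar g\|^2/(2a)$, which is \eqref{eq:c1}.

\emph{Inequality \eqref{eq:c2}.} Take $\nu=\nu_*$ and $\gamma=1/(1+\lambda)$. Put $X=1+s$, so that $\hat G=aX-\chi s$ and $1+2s=X^2-s^2$. Expanding, and using $a-\chi v=1/\kappa$, we find
\begin{equation}\label{eq:square}
\Theta X^2-(X-\hat G)^2+s^2=(1-\chi^2)(s-vX)^2,\qquad X-\kappa\hat G=\kappa\chi(s-vX).
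\end{equation}
Since $\Theta\chi^2=(1-\chi^2)v^2$, the difference of the two sides of \eqref{eq:hyp}, multiplied by $1+\lambda$, is
\[
s^2-(X-\hat G)^2+\Theta X^2-\Theta(X-\kappa\hat G)^2=(1-\chi^2)(1-\kappa^2v^2)(s-vX)^2\ge0 .
\]
Lemma~\ref{lem:huber} therefore gives
\[
f(x)\le\big(S-\tfrac12\|\bar g\|^2\big)+\lambda\big(S-\tfrac\kappa2\|\bar g\|^2\big).
\]
Bounding the two terms by the two parts of Lemma~\ref{lem:S} proves \eqref{eq:c2}.

\emph{Inequality \eqref{eq:c3}.} Take $\nu=1$ and put $\ell=1+2s$. Then $\hat G=p+q\ell$, and
\begin{equation}\label{eq:ell}
\frac{2(1+s)\hat G-\hat G^2}{1+2s}=p(1-q)+q(1-p)+\frac{p(1-p)}\ell+q(1-q)\ell\ge\frac1\Lambda
\end{equation}
by AM--GM. Apply Lemma~\ref{lem:huber} with $\gamma=1/\Lambda$, and then Lemma~\ref{lem:S}.
\end{proof}

\subsection{Theorem~\ref{thm:main}: Upper Bounds}

Let $\delta_i=x-x_i^*$, $G_i=G_i(x)$ and $G=G(x)$. For any scalar $\xi$, identity \eqref{eq:var} and Jensen's inequality give
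\[
\sum_i\rho_i\big(\|\delta_i\|^2-\|\delta_i-\xi G_i\|^2\big)\le\cH+2\xi\ip G{x-\bar x}-\xi^2\|G\|^2 .
\]
Averaging Lemma~\ref{lem:three} over the clients therefore yields, for all $x$ and $u$,
\begin{align}
2\cE(x)&\le\cH+\tfrac2a\ip G{x-\bar x}-\tfrac1{a^2}\|G\|^2,\label{eq:a1}\\
F(x)-F(u)&\le\tfrac\Theta2\cH+\ip G{x-u}+\lambda\ip G{x-\bar x}-\tfrac{\lambda\kappa}2\|G\|^2,\label{eq:a2}\\
\cE(x)/\Lambda&\le\cE(u)+\ip G{x-u}.\notag
\end{align}
At a fixed point, $G=0$. Taking the infimum of $F(u)=\cE(u)$ over $u$ proves \eqref{eq:m1}--\eqref{eq:m3}. \qed

\subsection{Theorems~\ref{thm:traj} and~\ref{thm:partial}}

\begin{proof}[Proof of Theorem~\ref{thm:traj}]
(a) Since $\tau=c/a$,
\begin{equation}\label{eq:expand}
\|x^+-\bar x\|^2=\|x-\bar x\|^2-\eta c\Big(\frac2a\ip G{x-\bar x}-\frac{\eta c}{a^2}\|G\|^2\Big).
\end{equation}
Now $\eta c\le1$ and \eqref{eq:a1} give \eqref{eq:round}. Summing over $t$ gives the average bound.

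(b) A convex function on $\R^d$ with a nonempty bounded set of minimizers tends to infinity as $\|x\|\to\infty$. So by \eqref{eq:a1}, $\ip{G(x)}{x-\bar x}>0$ on a large sphere around $\bar x$. As $G$ is continuous, Brouwer's theorem implies that it has a zero inside that sphere.

Consider local runs from two points $x$ and $x'$, with gradients $g_{i,k}$ and $g'_{i,k}$. Adding two copies of \eqref{eq:interp} gives
\[
\ip{g_{i,k}-g'_{i,k}}{x_{i,k}-x'_{i,k}}\ge\|g_{i,k}-g'_{i,k}\|^2 .
\]
Expanding each local step and using $\alpha(2-\alpha)\ge\alpha$, we obtain
\begin{equation}\label{eq:nonexp}
\|x_{i,K}-x'_{i,K}\|^2\le\|x-x'\|^2-\alpha\sum_k\|g_{i,k}-g'_{i,k}\|^2 .
\end{equation}
Jensen's inequality then shows, for every zero $x'$ of $G$, that
\[
\|x_{t+1}-x'\|^2\le\|x_t-x'\|^2-\eta\tau\|G(x_t)\|^2 .
\]
Hence $(x_t)$ is bounded and $G(x_t)\to0$. Any cluster point $x_\infty$ is a zero of $G$, and the distance to it is nonincreasing. Thus $x_t\to x_\infty$, and
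\begin{equation}\label{eq:sumG}
\eta\tau\sum_t\|G(x_t)\|^2\le\|x_0-x_\infty\|^2 .
\end{equation}

For the rate, take $u=x^*+G$ in \eqref{eq:a2}, so that $F(u)\le F^*+\frac12\|G\|^2$. With $w=(x^*+\lambda\bar x)/(1+\lambda)$, this gives
\begin{align*}
F(x)-F^*-\tfrac\Theta2\cH
&\le(1+\lambda)\Big(\ip G{x-w}-\frac{\nu_*}2\|G\|^2\Big)\\
&=(1+\lambda)\Big(\frac{\|x-w\|^2-\|x^+-w\|^2}{2\eta\tau}+\frac{\eta\tau-\nu_*}2\|G\|^2\Big).
\end{align*}
By \eqref{eq:nu} and $\tau\le1/a$, we have $\eta\tau-\nu_*\le(\eta-a\nu_*)/a\le1$. Sum over $t<T$, and use \eqref{eq:sumG} and $1+\lambda\le1/a$. The total is at most
\[
\frac{\|x_0-w\|^2+\|x_0-x_\infty\|^2}{2\eta c}\le\frac{D^2}{\eta c}.
\]
If $\eta\le2/3$, then $\eta\tau-\nu_*\le0$ by \eqref{eq:nu}, and \eqref{eq:sumG} is not needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Condition on $x_t=x$, and put $V=a^{-2}\sum_i\rho_i\|G_i-G\|^2$. By Cauchy--Schwarz,
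\[
\sum_i\rho_i\ip{G_i}{\delta_i}=\ip G{x-\bar x}+\sum_i\rho_i\ip{G_i-G}{\bar x-x_i^*}\le\ip G{x-\bar x}+a\sqrt{V\cH}.
\]
Averaging \eqref{eq:c1} thus gives
\[
\tfrac2a\ip G{x-\bar x}-\tfrac1{a^2}\|G\|^2\ge2\cE(x)+V-2\sqrt{V\cH}.
\]
The sampled pseudo-gradient has mean $G$ and second moment $\|G\|^2+a^2V/m$. Expanding as in \eqref{eq:expand},
\begin{align*}
\mathbb E\|x^+-\bar x\|^2
&\le\|x-\bar x\|^2-\eta c\Big(2\cE(x)+\big(1-\tfrac{\eta c}m\big)V-2\sqrt{V\cH}\Big)\\
&\le\|x-\bar x\|^2-\eta c\Big(2\cE(x)-\frac m{m-\eta c}\cH\Big).
\end{align*}
The last line follows by minimizing the bracket over $V$. Take expectations and sum over $t$.
\end{proof}

\subsection{Theorem~\ref{thm:main}: Optimality}

For \eqref{eq:m1}, take two clients $f_i=\frac12\|x-x_i^*\|^2$ with distinct optima. Then $G(x)=a(x-\bar x)$, the iterates converge to $\bar x$, and $\cE(\bar x)=\cH/2$.

\emph{The instance for \eqref{eq:m2} and \eqref{eq:m3}.} Fix $s\in[0,\alpha)$ and $\theta\in(0,1)$. Let
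\[
X=1+s,\qquad \hat G=a+bs\in(0,1],\qquad \varepsilon=2\theta\hat G,\qquad n_\pm=\big(\theta,\pm\sqrt{1-\theta^2}\big).
\]
Writing $x^{(1)}$ for the first coordinate of $x$, give weight $1/3$ to each of
\[
f_\pm(x)=\psi\big(X-\ip{n_\pm}x\big),\qquad f_0(x)=\varepsilon^2\psi\big(K+x^{(1)}/\varepsilon\big).
\]
These losses are convex and $1$-smooth with minimum $0$, and $F(x)\to\infty$ as $\|x\|\to\infty$. Choose the minimizers $(0,\pm X/\sqrt{1-\theta^2})$ and $(-\varepsilon K,0)$.

\emph{The origin is the only fixed point.} From the origin, the runs on $f_\pm$ follow \eqref{eq:ref}, so $G_\pm(0)=-\hat Gn_\pm$. In the run on $f_0$, the argument of $\psi$ is $K-\alpha k\ge1$ for $k<K$, so $G_0(0)=(\varepsilon,0)$. These three vectors sum to zero.

Let $x'$ be any fixed point. Averaging \eqref{eq:nonexp} over the clients with $x=0$, and using Jensen's inequality, forces $g'_{i,k}=g_{i,k}$ for all $i$ and $k$. For $f_\pm$, the first two values of $\psi'$ are therefore $1$ and $\beta+s<1$. This forces the initial argument of $\psi$ to equal $X$. Hence $\ip{n_\pm}{x'}=0$ and $x'=0$. By Theorem~\ref{thm:traj}(b), FedAvg converges to the origin from every start.

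\emph{The loss at the origin.} Let $u=((X-\hat G)/\theta,0)$. Since $\psi(y)\le|y|$,
\[
3\cE^*\le3\cE(u)\le2X\hat G-\hat G^2+\varepsilon^2K,\qquad 3\cE(0)\ge1+2s .
\]
As $\theta\to0$, we have $\varepsilon\to0$ and $3\cH\to2X^2$. Therefore
\begin{equation}\label{eq:lower}
\liminf_{\theta\to0}\frac{F(0)-F^*}{\cH/2}\ge\frac{(X-\hat G)^2-s^2}{X^2},\qquad
\liminf_{\theta\to0}\frac{\cE(0)}{\cE^*}\ge\frac{1+2s}{2X\hat G-\hat G^2}.
\end{equation}

\emph{The choice of $s$.} By \eqref{eq:square}, the first bound in \eqref{eq:lower} equals $\Theta$ when $s=v/(1-v)$. From $1-a\le\alpha(K-1)/2$ and $\chi\le1/K$, we get $v\le\alpha K/(2K+2)<\alpha/2$. So this $s$ lies in $[0,\alpha)$.

By \eqref{eq:ell}, the second bound equals $\Lambda$ when $\ell=1+2s$ satisfies
\[
\ell^2=\frac{p(1-p)}{q(1-q)}=1+\frac{\chi(1-a)}{q(1-q)}.
\]
Here $q=(1-\beta^{K-1})/(2\tau)$, $1-q\ge\frac12$ and $1-a\le1-\beta^{K-1}$. Thus
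\[
1\le\ell^2\le1+4\tau\chi\le1+4\alpha<(1+2\alpha)^2,
\]
and again $s\in[0,\alpha)$. \qed

\subsection{Corollary~\ref{cor:dist} and the Quadratic Case}\label{app:quad}

For $f_i=\frac12(x-x_i^*)^\top A_i(x-x_i^*)$ with $0\preceq A_i\preceq I$, summing the local gradients gives the formula of \cite{charles}:
\[
G_i(x)=Q_iA_i(x-x_i^*),\qquad Q_i=\frac1K\sum_k(I-\alpha A_i)^k,\qquad aI\preceq Q_i\preceq I .
\]

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
The upper bound follows from \eqref{eq:m2}, the inequality $F(x)-F^*\ge\frac\mu2\|x-x^*\|^2$, and $\chi\le1/2$.

For the lower bound, take equal weights, $x_\pm^*=(0,\pm1)$ and $n_\pm=(\sqrt\mu,\pm\sqrt{1-\mu})$. Let $A_\pm(r)=rI+(1-r)n_\pm n_\pm^\top$, and give the clients the Hessians $A_\pm(\mu)$. For $r\in(0,1)$, the unique solution of $\sum_\pm A_\pm(r)(x-x_\pm^*)=0$ is $(Y(r),0)$, where
\[
Y(r)=\frac{(1-r)\sqrt{\mu(1-\mu)}}{r+(1-r)\mu}.
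\]
The minimizer $x^*$ corresponds to $r=\mu$. Next, $Q_\pm A_\pm(\mu)=aA_\pm(r')$ with $r'=\frac\mu{aK}\sum_k(1-\alpha\mu)^k$, so $x_\infty$ corresponds to $r'$. As $\mu\to0$, we have $r'/\mu\to1/a$. Hence $\sqrt\mu\,Y(\mu)\to\frac12$ and $\sqrt\mu\,Y(r')\to\frac a{1+a}$. The difference of these limits is $\frac{1-a}{2(1+a)}$.
\end{proof}

Finally, we prove the quadratic version of \eqref{eq:m3} by the classical Kantorovich argument. Stack the vectors $\sqrt{\rho_i}A_i^{1/2}(x-x_i^*)$ into $W(x)$, so that $\cE(x)=\frac12\|W(x)\|^2$. Put $Q=\operatorname{diag}(Q_i)$ and $W=W(x_\infty)$. For all $u$,
\[
\ip{QW}{W-W(u)}=\ip{G(x_\infty)}{x_\infty-u}=0 .
\]
Since $(Q-aI)(I-Q)\succeq0$,
\[
2\sqrt a\,\|QW\|\|W\|\le\|QW\|^2+a\|W\|^2\le(1+a)\ip{QW}W\le(1+a)\|QW\|\|W(u)\| .
\]
Thus $\cE(x_\infty)\le\frac{(1+a)^2}{4a}\cE^*$.

Setting $s=0$ in \eqref{eq:ell} gives $\Lambda\ge1/(a(2-a))$. This exceeds $(1+a)^2/(4a)$, because $4-(1+a)^2(2-a)=(1-a)^2(2+a)>0$.

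\end{document}
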